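# Optimal Consistency for Cost-Driven Data Replication with Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the best deterministic consistency for cost-driven data replication with binary predictions of inter-request times. Zuo, Tang and Lee gave a $\frac{5+\alpha}{3}$-consistent and $(1+\frac1\alpha)$-robust algorithm for every $\alpha\in(0,1]$, and a lower bound of $\frac32$ on consistency. We show that the optimal consistency is $c=1.54997\ldots$, a root of $2c^3+c^2-7c+1=0$. Our algorithm is $c$-consistent and $3$-robust for any number $n$ of servers. Its cost also never exceeds $2\,\mathrm{OPT}+5n\lambda$, where $\lambda$ is the transfer cost. Neither $c$ nor $2$ can be lowered, even with two servers and an arbitrary additive constant. We also improve the consistency at every robustness level $1+\frac1\alpha>2$, and give variants whose cost bounds grow linearly with the number of mispredictions.

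## 1 Introduction

An online algorithm must commit to its decisions before it has seen the whole input. Data replication in a pay-as-you-go distributed system is a problem of this kind. A copy of an object costs money for as long as it is stored, and a server without a copy must pay for a transfer when the object is requested there. At a single server, this is the ski-rental problem [3]. With several servers the decisions are coupled, because some copy must exist at all times.

The problem has been studied mainly through competitive analysis [2]. Veeravalli [7] formulated a model of caching and migrating shared data, and Bar-Yehuda *et al.* [1] obtained a competitive ratio logarithmic in the normalized network diameter. For uniform costs, Wang *et al.* [8] gave an exact offline algorithm and a $3$-competitive online algorithm. Wang *et al.* [9] later proved a deterministic lower bound of $2$, which is matched in [10]. Zuo *et al.* obtained a randomized ratio of $1+\frac{\sqrt2}{2}$ [11] and studied servers with distinct storage costs [12].

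Predictions can help to get below such worst-case bounds. Following Lykouris and Vassilvitskii [4] and Purohit *et al.* [6], an algorithm is judged by its *consistency*, the ratio under correct predictions, and its *robustness*, the ratio under arbitrary predictions. Zuo, Tang and Lee [10] brought this framework to replication. In their model, each request comes with one bit predicting whether the same server will be requested again within $\lambda$ time units. Their algorithm is $\frac{5+\alpha}{3}$-consistent and $(1+\frac1\alpha)$-robust, and they adapt it to target a robustness of $2+\beta$. They also prove that no deterministic algorithm has consistency below $\frac32$. We know of no later work that narrows the gap between $\frac32$ and $\frac53$.

We close this gap and find that neither end is tight. Throughout, $c=1.54997\ldots$ denotes the unique root in $(1.5,1.6)$ of
$$2c^3+c^2-7c+1=0 .$$
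We make the following contributions.

1. We give a deterministic algorithm that is $c$-consistent and $3$-robust, with no additive terms. Under arbitrary predictions, its cost is also at most $2\,\mathrm{OPT}+5n\lambda$ (Theorems 1 and 2).
2. We improve the trade-off of [10] for every $\alpha<1$. At robustness $1+\frac1\alpha$, the consistency falls from $\frac{5+\alpha}{3}$ to $c$ if $\alpha\le\frac12$, and to $\frac{4+2\alpha}{3}$ if $\alpha>\frac12$ (Proposition 5).
3. With $\eta$ mispredictions, one variant costs at most $c(\mathrm{OPT}+\eta\lambda)$. Another costs at most the smaller of $c\,\mathrm{OPT}+O(\eta\lambda/\beta)$ and $(2+\beta)\mathrm{OPT}+O(n\lambda)$ (Theorem 3).
4. We prove that no deterministic algorithm has consistency below $c$, even with two servers and an additive constant (Theorem 4).

Thus, when additive constants are allowed, there is no trade-off at all: one algorithm attains both the optimal consistency $c$ and the optimal robustness $2$.

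## 2 Problem Definition

We use the model of [10]. There are $n$ servers $s_1,\dots,s_n$ and one object, initially stored only at $s_1$. Each copy costs $1$ per time unit, and each transfer between servers costs $\lambda$. By scaling time and cost, **we assume $\lambda=1$ from now on**.

Requests $r_1,\dots,r_m$ arise at times $0<t_1<\dots<t_m=T$, after a dummy request $r_0$ at $s_1$ at time $0$. A requested server must hold a copy or receive one by a transfer, and at least one copy must exist at all times. We write $\mathrm{ALG}$ and $\mathrm{OPT}$ for the online cost and the optimal offline cost over $[0,T]$.

Each request, including $r_0$, carries a prediction. The correct prediction is *short* if the same server is requested again within one time unit. It is *long* otherwise, including when the server is never requested again. A wrong long prediction is *exposed* when the next request at that server arrives. A wrong short prediction is exposed when one time unit has passed without such a request.

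Let $r_{p(i)}$ be the request preceding $r_i$ at the same server. The *gap* of $r_i$ is $I_i=(t_{p(i)},t_i)$, with $t_{p(i)}=-\infty$ if there is no such request. A gap is short if $|I_i|\le1$ and long otherwise. Let $n'$ be the number of servers that receive requests, counting $s_1$, so exactly $n'-1$ gaps are infinite. Put
$$S=\sum_{i=1}^m\min\{1,|I_i|\}.$$
A server is *recent* at time $t$ if it has a request in $[t-1,t]$. Let $Z\subseteq[0,T]$ be the set of times at which no server is recent.

## 3 Algorithm Design

Call a server *busy* from a request predicted short until its next request, and *idle* otherwise. We also treat a server as busy for an instant while it serves a request. A request at an idle server is a *wake-up*.

If the predictions are correct, busy servers should hold copies, and an idle server needs one only to preserve the object. We therefore designate one server as the *anchor*, and keep copies exactly at the busy servers and the anchor. The only question is when to move the anchor.

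The algorithm of [10] with $\alpha\to0$ in effect moves it at the first opportunity. An adversary can then request the server that has just been abandoned, which leads to the ratio $\frac53$. Leaving the anchor in place has a price too, since an extra copy is stored while other servers are busy.

Our rule is to leave the anchor in place for as long as we can afford it. The algorithm maintains an estimate $L$ of the optimal cost so far, and the *credit*
$$C=cL-(\text{online cost so far}).$$
The anchor moves only when $C\le2-c$. Tracking such a difference is the idea behind the residues of Manasse, McGeoch and Sleator [5], and $L$ is updated in the manner of a work function [2].

We use the constants
$$\rho=c-1,\qquad \theta=2-c=1-\rho,\qquad \kappa=\rho-\theta .$$
The equation for $c$ becomes $2\rho^3+7\rho^2+\rho-3=0$, or equivalently
$$\rho\left(\rho/c+\kappa\right)=\theta-2\kappa. \tag{1}$$
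Evaluating this cubic at $0.549$ and $0.55$ gives
$$0.549<\rho<0.55,\quad 0.45<\theta<0.451,\quad 0.098<\kappa<0.1,\quad 0.354<\rho/c<0.355 .\tag{2}$$

For each server $s$, the algorithm keeps two numbers $0\le d_s\le a_s\le1$. The number $a_s$ is the time for which $s$ has been idle, capped at $1$. The number $d_s$ is the amount by which a wake-up of $s$ would raise $L$. Both are $0$ while $s$ is busy.

> **Algorithm 1: Replication with an Anchor**
>
> **Initially,** $L=0$, and $s_1$ is busy and is the anchor. Every other server $s$ is idle, with $a_s=d_s=1$.
>
> **As time passes** with $b$ busy servers, $L$ grows at rate $\max\{1,b\}$. For each idle $s$, $a_s$ grows at rate $1$ until it reaches $1$. If $b\ge1$, so does $d_s$.
>
> **On a request at $s$** (including $r_0$):
>
> 1. If $s$ is idle:
>    - transfer a copy to $s$, unless $s$ is the anchor;
>    - set $L\gets L+d_s$;
>    - set $d_j\gets\min\{a_j,\;d_j+1-d_s\}$ for every server $j\ne s$;
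>    - make $s$ busy, with $a_s=d_s=0$.
> 2. If the prediction is long, make $s$ idle, and drop its copy unless $s$ is the anchor.
>
> **Anchor rule** (checked continuously, and after each of steps 1 and 2). If the anchor is idle, some server is busy, and $C\le\theta$, drop the anchor's copy and make any busy server the anchor.
>
> **Switch.** As soon as a misprediction is exposed, follow the conventional rule for the rest of the input, including the exposing request if there is one.

The *conventional rule* is the algorithm of [10] with $\alpha=1$. It transfers only to serve requests, and it drops a copy exactly when its server is not recent and another copy exists.

We call the period before the switch the *trust phase*. Switching at the first error is mentioned in [10], where it is set aside because it discards all later predictions. Section 8 removes that drawback.

## 4 Preliminaries for Analysis

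### 4.1 An Upper Bound on the Online Cost

Call a gap $I_i$ *bad* if it is short and $r_i$ is served by a transfer. Define
$$X=\int_0^T\max\{0,\ \#\text{copies}(t)-\#\text{recent servers}(t)\}\,dt .$$

**Proposition 1.** *An algorithm that transfers only to serve requests satisfies*
$$\mathrm{ALG}\le 2S+X+\sum_{I_i\text{ bad}}(1-|I_i|).$$

*Proof.* A server is recent for $\min\{1,|I_i|\}$ time units of each of its finite gaps. After its last request it is recent for at most one more unit, and for the server of $r_m$ this unit lies beyond $T$. As there are $n'-1$ infinite gaps, these times total at most $S$. Hence storage costs at most $S+X$. Each transfer ends a long gap or a bad gap, so transfers cost at most $S+\sum_{\text{bad}}(1-|I_i|)$. ∎

Under the conventional rule, either all copies are at recent servers or there is a single copy. The integrand of $X$ is then $1$ on $Z$ and $0$ elsewhere.

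### 4.2 Lower Bounds on the Optimal Cost

**Proposition 2.** *For every measurable $Y\subseteq[0,T]$,*
$$\mathrm{OPT}\ge|Y|+\sum_{i=1}^m\min\{1,|I_i\setminus Y|\}.$$

*Proof.* Storage during $Y$ costs at least $|Y|$. For each $i$, the server of $r_i$ either receives a transfer in $(t_{p(i)},t_i]$, or holds a copy throughout $I_i$ and pays $|I_i\setminus Y|$ outside $Y$. No cost is counted twice. ∎

Taking $Y=Z$ and $Y=[0,T]$ gives
$$\mathrm{OPT}\ge S+|Z|,\qquad \mathrm{OPT}\ge T+n'-1. \tag{3}$$
The next proposition shows that $L$ comes from a better choice of $Y$.

**Proposition 3.** *At any time $t$ of the trust phase, let $N$ be the number of wake-ups so far, and let $B$ be the busy time so far, summed over servers. There is a set $Y\subseteq[0,t]$ such that $L=N+B+|Y|$, and $|I_i\setminus Y|\ge\min\{1,|I_i|\}$ for every completed gap.*

*Proof.* We build $Y$ along with the algorithm. Time during which no server is busy is added to $Y$ as it passes. At a wake-up of $s$, the latest $v=1-d_s$ units of $Y$ are removed. We maintain, for every idle server $j$ with latest request time $\tau_j$ (possibly $-\infty$),
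$$d_j=\min\{1,|(\tau_j,t)\setminus Y|\}.$$
The passage of time preserves this identity.

At a wake-up of $s$ we have $t-\tau_s>1$, since no misprediction has been exposed. So $(\tau_s,t)$ contains at least $v$ units of $Y$, and after the removal it contains at least one unit outside $Y$. For another idle server $j$, the removal changes $u=|(\tau_j,t)\setminus Y|$ to $\min\{t-\tau_j,u+v\}$. This agrees with step 1.

The quantity $N+B+|Y|$ grows at rate $\max\{1,b\}$ and jumps by $1-v=d_s$ at a wake-up, so it equals $L$. A completed short gap is disjoint from $Y$, because its server was busy throughout. A completed long gap keeps one unit outside $Y$, because past time is never added to $Y$. ∎

## 5 Credit Approach for Analysis

In this section, we prove that the credit is never negative in the trust phase. It changes as follows.

- When no server is busy, $C$ grows at rate $\rho$.
- When the anchor is busy, $C$ grows at rate at least $\rho$.
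- When the anchor is idle and some server is busy, $C$ changes at rate at least $\rho-1=-\theta$.
- At a wake-up of $s$, $C$ changes by $cd_s$ if $s$ is the anchor, and by $cd_s-1$ otherwise.

Suppose that all servers are idle and $s$ has no copy. By waiting $1-a_s$ time units and then requesting $s$, an adversary lowers the credit by
$$q_s=1-cd_s-\rho(1-a_s)=\theta+\rho a_s-cd_s .$$
The credit must cover this loss and leave a reserve for what follows. The reserve is given by the function
$$P(x)=\min\Big\{\rho x,\ \ \rho^2x+c\kappa,\ \ \theta-\frac{1-x}{4}\Big\},\qquad x\in[0,1].$$
The next lemma is proved in Appendix A.

**Lemma 1.** *For all $x,a,d\in[0,1]$:*

1. *$P$ is increasing with slope at most $\rho$, $P(0)=0$ and $P(1)=\theta$.*
2. *$\theta-x+P(x)\le P(1-x)$.*
3. *If $\rho a+\kappa+P(d)\le cd$, then $P(a)\le P(d)+\kappa$.*

Call a server $s$ *safe* if
$$C\ge P(1-d_s)\quad\text{and}\quad C\ge q_s+P(a_s),$$
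and *almost safe* if
$$C\ge P(1-d_s)\quad\text{and}\quad C\ge q_s+\min\{P(a_s),\,P(d_s)+\kappa\}.$$

**Observation 1.** *If $a_s=d_s$, then $s$ is safe if and only if $C\ge P(1-d_s)$. In particular, a server with $a_s=d_s=0$ is safe if and only if $C\ge\theta$.*

This is Lemma 1(2), since $q_s=\theta-d_s$ in this case.

**Observation 2.** *If $C\le\theta$, every almost safe server is safe.*

Indeed, the inequality $q_s+P(d_s)+\kappa\le\theta$ is exactly the hypothesis of Lemma 1(3) for $(a_s,d_s)$.

**Proposition 4.** *At every moment of the trust phase at which some server is busy, the following hold once the anchor rule has been applied:*

- *$C\ge0$;*
- *every server other than the anchor is safe;*
- *if the anchor is idle, then it is almost safe and $C>\theta$.*

*Consequently, $C\ge0$ throughout the trust phase.*

*Proof.* Initially $C=0$, and each idle server has $P(1-d_s)=0$ and $q_s+P(a_s)=-\kappa$. So the conditions hold.

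When the anchor rule abandons an almost safe anchor, that server is safe by Observation 2. When the rule leaves an idle anchor in place while some server is busy, we have $C>\theta$. It remains to consider three kinds of change.

**Case A: A server becomes idle while another stays busy.** None of the numbers changes. If the server becoming idle is the anchor, then the other busy server is safe, so $C\ge\theta$. The anchor is therefore safe by Observation 1.

**Case B: Time passes while some server is busy.** The threshold $P(1-d_s)$ is at most $\theta$ and does not increase.

If $s$ is idle and $d_s<1$, then both $q_s+P(a_s)$ and $q_s+P(d_s)+\kappa$ change at rate at most $2\rho-c=-\theta$. They therefore fall at least as fast as $C$ can.

If $s$ is busy or $d_s=1$, the second threshold in either definition is constant, equal to $\theta$ or $-\kappa$ respectively. The credit either increases (busy anchor) or stays at least $\theta$ (idle anchor). Hence all the required inequalities persist.

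**Case C: A server $s$ wakes up.** Let unprimed quantities refer to the last moment before the wake-up at which some server was busy. Let $k$ be the anchor at that moment, and let $w\ge0$ be the time elapsed since then. Thus $w=0$ if some server is still busy. Primed quantities refer to the end of step 1, before the anchor rule is applied.

Put $v=1-d_s$. No misprediction has been exposed, so $w\ge1-a_s$. For $j\ne s$,
$$a'_j=\min\{1,a_j+w\},\qquad d'_j=\min\{a'_j,d_j+v\},$$
and the credit satisfies
$$C'\ge C+\rho w+cd_s-1=C+\rho w+\rho-cv. \tag{4}$$

We first show that
$$C'\ge0\quad\text{and}\quad C'\ge P(1-d'_j)\ \text{ for all } j\ne s. \tag{5}$$
Suppose $s=k$. No transfer is needed, so $C'\ge C+\rho w$. Either $k$ was idle and $C>\theta$, or $k$ was busy and $w\ge1$. In both cases $C'\ge\theta$, which gives (5).

Suppose $s\ne k$. Then $s$ was safe, so (4) gives
$$C'\ge P(a_s)+\rho(w-1+a_s)\ge P(a_s).$$
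Moreover $d'_j\ge\min\{1,w,v\}\ge1-a_s$, because $d_s\le a_s$. So (5) holds again.

Now fix $j\ne s$. If $d'_j=a'_j$, then $j$ is safe by (5) and Observation 1. Otherwise $d'_j=d_j+v$, so $q'_j\le q_j+\rho w-cv$. By (4),
$$C'-q'_j\ge C-q_j+\rho. \tag{6}$$
There are two possibilities.

- If $j$ was not a busy anchor, it was at least almost safe, so $C\ge q_j$. Then (6) gives $C'\ge q'_j+\rho\ge q'_j+P(a'_j)$, and $j$ is safe.
- If $j$ was a busy anchor, then $q_j=\theta$ and $d'_j=v$. Since $s$ was safe, $C\ge P(v)$. Then (6) gives $C'\ge q'_j+P(d'_j)+\kappa$, and the anchor $j$ is almost safe.

Finally, consider $s$ itself when $s\ne k$. If $C'\ge\theta$, then $s$ is safe. If $C'<\theta$, then (5) shows that no other server is busy, so the anchor rule makes $s$ the anchor.

This completes the induction. The last assertion follows because $C$ grows while no server is busy. ∎

## 6 Robustness Analysis

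**Theorem 1.** *Under arbitrary predictions, Algorithm 1 satisfies*
$$\mathrm{ALG}\le\min\{3\,\mathrm{OPT},\ 2\,\mathrm{OPT}+5n\}.$$

*Proof.* **The first bound.** At most one copy is ever held by a server that is not recent, so $X\le T$.

In a bad gap, a recent server drops its copy. This happens only in the trust phase, after a long prediction, and the end of the gap exposes that prediction. So at the switch every bad gap is open and its server has no copy. Some requested server does hold a copy at that moment. Hence there are at most $n'-1$ bad gaps, and Proposition 1 and (3) give
$$\mathrm{ALG}\le2S+(T+n'-1)\le3\,\mathrm{OPT}.$$

**The second bound.** Let $\sigma$ be the time of the switch, or $T$ if there is none. Let $Y$ be the set given by Proposition 3 at the end of the trust phase, and let $Z'=Z\cap(\sigma,T]$.

Call a gap *early* if it is completed in the trust phase. Call it *crossing* if it begins with a request in the trust phase and is completed later. Call all other gaps *late*. There are at most $n$ crossing gaps. Let $S_e$ and $S_l$ be the contributions of early and late gaps to $S$. Proposition 2, applied to $Y\cup Z'$, gives
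$$\mathrm{OPT}\ge|Y|+|Z'|+S_e+S_l .$$

At time $\sigma$, each server has at most one unit of busy time outside completed gaps. By Propositions 3 and 4, the trust phase costs at most $cL\le c(S_e+|Y|+n)$.

After the switch, we count as in Proposition 1. Storage costs at most $S_l+2n+|Z'|$, where $2n$ covers the crossing gaps and the time after last requests. Transfers cost at most $S_l+n$, since no late gap is bad. In total, $\mathrm{ALG}\le2\,\mathrm{OPT}+(c+3)n$. ∎

Theorem 1 gives robustness at most $1+\frac1\alpha$ for all $\alpha\le\frac12$. For larger $\alpha$, it suffices to add the switch to the algorithm of [10].

We use the following facts about that algorithm with parameter $\gamma\in(0,1]$. It is $\frac{5+\gamma}{3}$-consistent [10, Section 7]. By its definition, it transfers only to serve requests. It keeps a copy for at least $1$ time unit after a short prediction and at least $\gamma$ after a long one, and keeps it longer only if it is the only copy.

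**Proposition 5.** *For every $\alpha\in(\frac12,1]$, there is a deterministic $\frac{4+2\alpha}{3}$-consistent and $(1+\frac1\alpha)$-robust algorithm.*

*Proof.* Run the algorithm of [10] with $\gamma=2\alpha-1$, and switch to the conventional rule when a misprediction is first exposed. The consistency is $\frac{5+\gamma}{3}=\frac{4+2\alpha}{3}$.

At all times, either all copies are at recent servers or there is a single copy, so $X\le|Z|$. As in Theorem 1, the number $f$ of bad gaps is at most $n'-1$. Each has length at least $\gamma$, so $\mathrm{OPT}\ge S\ge f(1+\gamma)$. Proposition 1 and (3) now give
$$\mathrm{ALG}\le2\,\mathrm{OPT}+f(1-\gamma)\le\Big(2+\frac{1-\gamma}{1+\gamma}\Big)\mathrm{OPT}=\Big(1+\frac1\alpha\Big)\mathrm{OPT}.\qquad∎$$

## 7 Consistency Analysis

**Theorem 2.** *If all predictions are correct, Algorithm 1 satisfies $\mathrm{ALG}\le c\,\mathrm{OPT}$.*

*Proof.* The trust phase lasts for the whole input. The wake-ups are exactly the ends of the long gaps, and the total busy time is the total length of the short gaps. So $N+B=S$ at time $T$. Propositions 2 and 3 give $L=S+|Y|\le\mathrm{OPT}$, and Proposition 4 gives $\mathrm{ALG}\le cL$. ∎

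Algorithm 1 does not need to know the number of servers, because a server that has never been requested always has $a_s=d_s=1$. The proof also applies to simultaneous requests at different servers, processed one at a time. Both facts are used in the next section.

## 8 Impact of Mispredictions

In this section, we continue to use the predictions after errors occur. Let $\eta$ be the number of wrong predictions.

**Theorem 3.**

1. *There is a deterministic algorithm with $\mathrm{ALG}\le c(\mathrm{OPT}+\eta)$.*
2. *For every $\beta\in(0,1]$, there is a deterministic algorithm with*
$$\mathrm{ALG}\le\min\{c\,\mathrm{OPT}+21\eta/\beta,\ \ (2+\beta)\mathrm{OPT}+14n\}.$$

*Proof of part 1.* We run Algorithm 1 on virtual servers, which we call names. Each real server has a current name, and it holds a copy whenever any of its names does.

When a long prediction is exposed, the exposing request is given to a new name. When a short prediction is exposed, the current name receives a fictitious request predicted long, and the next real request at that server is given to a new name. For the analysis, continue past $T$ until all wrong short predictions have been exposed.

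All predictions in the virtual instance are correct. By Theorem 2, it suffices to show that its optimal cost is at most $\mathrm{OPT}+\eta$. Start from an optimal real strategy, and consider a wrong prediction made at server $s$ at time $t$.

- Suppose $s$ has a next request and holds a copy until then. Assign this storage to the old name, which also serves any fictitious request. Add one transfer to the new name.
- Otherwise, if $s$ has a next request, change to the new name at the last transfer into $s$ up to that request. If there is a fictitious request, also keep a copy at the old name during $[t,t+1]$.

Each error adds at most $1$ to the cost, and the added storage covers any time beyond $T$. ∎

*Proof of part 2.* Divide the input into windows that alternate between *trusting* and *conventional*, starting with a trusting one. Each window is treated as a separate instance. The last request of one window is the dummy request of the next, and all copies at other servers are dropped at that moment.

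A trusting window runs the algorithm of part 1. It ends at the first request by which at least $n$ of its predictions have been exposed. A conventional window $J$ follows the conventional rule. It ends at the first request at which its own value $S_J$ of $S$ reaches $M=n+9n/\beta$.

Let $K$ be the number of conventional windows, so $K\le\eta/n$. Let $O_J$ be the optimal cost of window $J$ as a separate instance. It exceeds what the global optimum pays during $J$ by at most $n$, and by nothing for the first window. Every conventional window except possibly the last has $O_J\ge S_J\ge M$. Hence
$$\sum_JO_J\le\mathrm{OPT}+2nK,\qquad 9n(K-1)\le\beta\,\mathrm{OPT}.$$

By Proposition 1 and (3), a conventional window costs at most $O_J+S_J\le\min\{2O_J,\,O_J+M+1\}$.

A trusting window, viewed as a separate instance, has at most $3n$ wrong predictions. Fewer than $2n$ are exposed, and at most $n$ are pending at its end. If it is the final window, it also has at most $\eta$ wrong predictions. Summing over the windows in two ways gives
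$$\mathrm{ALG}\le2(\mathrm{OPT}+2nK)+3cn(K+1)\le(2+\beta)\mathrm{OPT}+14n$$
and
$$\mathrm{ALG}\le c(\mathrm{OPT}+2nK)+3cnK+c\eta+(M+1)K\le c\,\mathrm{OPT}+(6c+2+9/\beta)\eta .$$
Since $6c+2<12$, the claim follows. ∎

## 9 Lower Bound of Consistency

**Theorem 4.** *Let $n\ge2$, $c'<c$, and let $D$ be any constant. No deterministic algorithm satisfies $\mathrm{ALG}\le c'\,\mathrm{OPT}+D$ on all inputs with correct predictions.*

Like the adversary of [10], ours uses two servers and reacts to dropped copies. That adversary uses only long predictions. Ours also uses bursts of short ones, during which the algorithm must either pay for two copies or give one up.

Fix a small $\epsilon>0$. All constants hidden in $O(\epsilon)$ are absolute. The adversary plays in *moves*, each ending with a request predicted short. At the end of a move, let $x$ be the server just requested and $y$ the other server. The latest request at $y$, if there is one, will always have been predicted long.

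We say that the play is in *position* $(a,d;\Gamma)$ if $y$ has gone at least $a$ time units without a request, and there is a number $W$ such that:

- some offline strategy serves the requests so far at cost at most $W$, ending with a copy at $x$;
- some offline strategy does so at cost at most $W+d$, ending with copies at both servers;
- $cW-(\text{online cost so far})\le\Gamma$.

A position remains valid if $a$ is decreased, or if $d$ or $\Gamma$ is increased. The dummy request is predicted short, and the initial position is $(1,1;0)$. The two kinds of move are described by the following lemmas, which are proved in Appendix B.

**Lemma 2 (Wait).** *In position $(a,d;\Gamma)$ with $a,d\in[0,1]$, let $w\in[1-a,1]$. There is a move $\mathrm{Wait}(w)$ that respects all predictions, costs the algorithm at least $1$, and reaches one of the following positions:*

1. *$(1,1;\ \Gamma-\theta+O(\epsilon))$, which is possible only if the algorithm has a copy at $y$ when the move starts;*
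2. *$(w,\min\{w,1-d\};\ \Gamma+cd-1+\rho w+O(\epsilon))$;*
3. *$(u,\min\{u,1-d\};\ \Gamma+cd-1-\theta u+O(\epsilon))$ for some $u\in(w,1)$.*

**Lemma 3 (Burst).** *In position $(a,d;\Gamma)$, let $\ell\ge0$. There is a move $\mathrm{Burst}(\ell)$ that respects all predictions and reaches $(a+u,d+u;\ \Gamma-\theta u+O(\epsilon))$ for some $u\in[0,\ell]$. Either $u=\ell$, or the algorithm has no copy at $y$ when the move ends.*

To combine the moves, put $v_1=\rho/c+\kappa$, $v_2=1/c$ and $v_3=1$. Define
$$Q(v)=\begin{cases}\rho v,&0\le v\le v_1,\\ \theta-\kappa-\rho(v_2-v),&v_1<v\le v_2,\\ \theta v,&v_2<v\le1.\end{cases}$$
The middle expression equals $\rho v-e$, where $e=\rho/c-\theta+\kappa$. By (2), $0<e<0.005<\kappa v_1$. It follows that
$$\theta v\le Q(v)\le\theta\qquad\text{for all }v\in[0,1]. \tag{7}$$

A position is *standard with excess $E$* if it has the form $(1-v,1-v;\,Q(v)+E)$ for some $v\in[0,1]$. The next lemma is proved in Appendix C.

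**Lemma 4.** *From a standard position with excess $E$, the adversary can reach a standard position with excess $E+O(\epsilon)$ in a round of at most three moves, at least one of which is a Wait.*

*Proof of Theorem 4.* The initial position is standard with excess $0$. Play $R$ rounds. Then, $\epsilon$ time units later, issue a final request at $x$ predicted long. All predictions are correct, $\mathrm{ALG}\ge R$, and $\mathrm{OPT}\le W+\epsilon$. By Lemma 4 and (7),
$$c\,\mathrm{OPT}\le\mathrm{ALG}+\theta+O(R\epsilon)\le(1+O(\epsilon))\,\mathrm{ALG}+\theta .$$
For sufficiently small $\epsilon$ and then sufficiently large $R$, this contradicts $\mathrm{ALG}\le c'\,\mathrm{OPT}+D$. ∎

## 10 Concluding Remarks

The factor $2$ in Theorem 1 is also optimal. This is the known lower bound without predictions [9], and a short argument confirms that an additive constant does not help.

Take two servers with arbitrary predictions, and divide $[0,T]$ into steps of length $\epsilon$. Whenever a server lacked a copy at some time inside a step, request one such server at the end of that step. Add a request at time $T$ if there is none. If $N$ steps trigger a request, then $\mathrm{ALG}\ge2T+(1-\epsilon)N$. Keeping a single copy at the more frequently requested server gives $\mathrm{OPT}\le T+N/2+2$. Hence $\mathrm{ALG}\ge2(1-\epsilon)(\mathrm{OPT}-2)$, and $\mathrm{OPT}\ge T$ can be made arbitrarily large.

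Two questions remain open. When no additive term is allowed, we have improved the trade-off of [10] and found its optimal consistency, but we have not determined the best robustness at each consistency. Also, Theorem 4 concerns deterministic algorithms only, and we do not know the best consistency achievable with randomization.

## Appendix A: Proof of Lemma 1

Let $P_1,P_2,P_3$ be the three linear functions defining $P$, in the order listed. Their slopes are $\rho>\rho^2>\frac14$. So $P$ is concave and increasing, with slope at most $\rho$.

By (1), $P_2(1/c)=\theta-\kappa$. By (2), both $P_1(1/c)=\rho/c$ and $P_3(1/c)=\theta-\rho/(4c)$ are larger. Hence $P(1/c)=\theta-\kappa$, and $P_3>P_2$ on $[0,1/c]$.

**Part 1.** We have $P(0)=0$, since $P_2(0)$ and $P_3(0)$ are positive. By (2), $P_2(1)=\theta-\kappa+\rho^3/c>\theta$. Also $P_1(1)>\theta=P_3(1)$, so $P(1)=\theta$.

**Part 2.** By concavity,
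$$P(1-x)\ge\theta(1-x)=\theta-x+\rho x\ge\theta-x+P(x).$$

**Part 3.** If $d\ge1/c$, then $P(d)+\kappa\ge\theta\ge P(a)$. So let $d<1/c$. Then $P(d)$ equals $P_1(d)$ or $P_2(d)$.

If $P(d)=\rho d$, the hypothesis says $\rho a+\kappa\le d$. Hence
$$P(a)\le P_2(a)=\rho(\rho a+\kappa)+\kappa\le P(d)+\kappa .$$

If $P(d)=P_2(d)$, put $z=1/c-d$, so that $P(d)=\theta-\kappa-\rho^2z$. The hypothesis gives $\rho(1-a)\ge(c-\rho^2)z\ge z$. Since $4\rho^3<1$,
$$P(a)\le P_3(a)\le\theta-\frac{z}{4\rho}\le\theta-\rho^2z=P(d)+\kappa .\qquad∎$$

## Appendix B: Proofs of Lemmas 2 and 3

Let $t$ be the time at which the move starts.

*Proof of Lemma 2.* The adversary requests $x$ at time $t+\epsilon$, predicting long. Let $z\in[0,\infty]$ be the length of time from $t$ for which the algorithm would keep a copy at $y$ without interruption if no further request came. Set $z=0$ if it has no copy there at time $t$. The adversary knows $z$ because the algorithm is deterministic.

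**Case 1: $z\ge1$.** The adversary requests $x$ at time $t+1+2\epsilon$, so the long prediction at $x$ is correct. The algorithm pays at least $1$ for storage at $y$, and at least $1$ for storage or a transfer at $x$.

Take $W'=W+1+2\epsilon$. An offline strategy can obtain a second copy at an additional cost of $1$. Since $c-2=-\theta$, this is outcome 1.

**Case 2: $z<1$.** Put $u=\max\{w,z\}$. The adversary requests $y$ at time $t+u+2\epsilon$. Its gap is longer than $a+w\ge1$, as predicted.

The algorithm pays $1$ for a transfer into $y$, and at least $u$ for keeping one copy in existence. It also pays at least $z$ more. Indeed, either both servers hold copies throughout $(t,t+z)$, or $x$ loses its copy and must receive a transfer by the time $y$ drops its own. The move therefore costs at least $1+u+z$.

Take $W'=W+d+u+4\epsilon$. There are three offline continuations.

- From the two-copy strategy, keep $y$ throughout and keep $x$ until $t+\epsilon$. This ends with a copy at $y$ and costs at most $W'$.
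- From the two-copy strategy, keep both copies. This costs at most $W'+u$.
- From the one-copy strategy, keep $x$ and transfer to $y$ at the end. This ends with both copies and costs at most $W'+1-d$.

The roles of $x$ and $y$ are now exchanged, and the position is
$$\big(u,\ \min\{u,1-d\};\ \Gamma+cd-1+\rho u-z+O(\epsilon)\big).$$
This gives outcome 2 if $z\le w$, and outcome 3 if $z>w$. ∎

*Proof of Lemma 3.* If $\ell=0$, or if the algorithm has no copy at $y$ at time $t$, the move is empty. Otherwise, choose a step length $\delta\le\epsilon$ that divides $\ell$. The adversary requests $x$ every $\delta$ time units, predicting short. It stops after time $\ell$, or at the first of these requests after which the algorithm has no copy at $y$. Let $u$ be the duration of the move.

At the end of every step except possibly the last, $x$ serves a request and $y$ holds a copy. Such a step either contains a transfer or has two copies throughout, so it costs at least $2\delta$. The move therefore costs at least $2u-2\epsilon$.

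Offline, keeping one copy costs $u$ and keeping both costs $2u$. Taking $W'=W+u$ gives the stated position. ∎

## Appendix C: Proof of Lemma 4

The excess is carried along additively, and a round has at most three moves. We therefore omit $E$ and the $O(\epsilon)$ terms.

**Observation 3.** *Suppose the position is $(a,d;\Gamma)$, with $a,d\in[0,1]$ and*
$$\Gamma\le\theta+\rho a-cd+Q(a). \tag{8}$$
*Suppose also that $\Gamma\le\theta$ or the algorithm has no copy at $y$. Then $\mathrm{Wait}(1-a)$ reaches a standard position.*

*Proof.* Outcome 1 can occur only if $\Gamma\le\theta$, and it then gives $(1,1;0)$. Outcome 2 gives $(1-a,1-a;Q(a))$ by (8). Outcome 3 gives $(u,u;\Gamma')$, where by (7) and (8),
$$\Gamma'\le Q(a)-\rho(1-a)-\theta u\le\theta(1-u)\le Q(1-u).\qquad∎$$

Now let the position be $(1-v,1-v;Q(v))$.

**Case 1: $v>v_2$.** Here $a=d=1-v<\rho/c<v_1$. The right side of (8) is $\theta-a+\rho a=\theta v=Q(v)$, and $Q(v)\le\theta$. So Observation 3 applies at once.

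**Case 2: $v\le v_2$.** Let $j=1$ if $v\le v_1$, and $j=2$ otherwise. Put $h=v_{j+1}-v_j$ and
$$G(d)=\rho+\rho(d+h)-cd+Q(d).$$
The adversary plays $\mathrm{Wait}(v+h)$, which is allowed because $v\le v+h\le1$. Outcome 1 gives the standard position $(1,1;0)$ by (7), and the round ends. Outcomes 2 and 3 both imply the position $(v+h,v;G(v))$.

In the latter event, the adversary plays $\mathrm{Burst}(v_j-v)$. On $[v,v_j]$, the function $Q$ is linear with slope $\rho$, so $G$ has slope $2\rho-c=-\theta$. The new position is therefore $(d+h,d;G(d))$ for some $d\in[v,v_j]$. Either $d=v_j$ or the algorithm has no copy at $y$.

To finish the round by Observation 3, it suffices to check that
$$G(v_j)=\theta\qquad\text{and}\qquad Q(d)+\kappa\le Q(d+h).$$
The second inequality is (8) for this position.

For $j=1$, we have $G(v_1)=\rho+\rho/c-v_1=\rho-\kappa=\theta$. Equation (1) says that $\rho v_1=\theta-2\kappa$. Hence
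$$Q(d)+\kappa=\theta-\kappa-\rho(v_1-d)=\rho(d+h)-e\le Q(d+h),$$
where the last step uses $d+h\le v_2$ and $e>0$.

For $j=2$, we have $G(v_2)=2\rho-1+\theta-\kappa=\theta$. By (7) and $\rho>\theta$,
$$Q(d)+\kappa=\theta-\rho(1-d-h)\le\theta(d+h)\le Q(d+h).$$

In both cases Observation 3 applies, and the round ends in a standard position. ∎
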